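# A BENIGN LANDSCAPE DOES NOT MAKE DENSE GRAPH MATCHING EASY: QUASI-POLYNOMIAL HARDNESS UNDER RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery guarantees for nonconvex graph matching often rest on the shape of the objective: the true correspondence is the unique maximizer, the objective falls linearly away from it, and no other stationary point is nearly optimal. We show that, under the randomized Exponential Time Hypothesis (ETH), such a landscape does not make the correspondence easy to find. Fix an edge density and a correlation, both strictly between 0 and 1. Consider graph pairs whose objective on the whole Birkhoff polytope, and whose gradient at the truth, agree with those of the correlated Erdős-Rényi model up to an arbitrarily small fixed error. For every $\delta>0$, no algorithm running in time $n^{(\log n)^{1-\delta}}$ recovers even a constant fraction of the correspondence on all such pairs. Samples from the model itself can be matched in polynomial time. Under the same hypothesis, we determine the complexity of exact recovery under a recently proposed separation condition: it is $n^{(\log n)^{1\pm o(1)}}$ for every fixed separation constant in $(0,1/8)$. No large graphs satisfy the condition with a fixed constant above $1/8$.

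## 1 INTRODUCTION

Graph matching seeks the vertex correspondence under which two graphs share the most edges. For adjacency matrices $A$ and $B$, write

$$\mathcal Z(X,Y)=\mathrm{Tr}(AXBY^\top),\qquad \mathcal Z(X)=\mathcal Z(X,X).$$

The task is to maximize $\mathcal Z$ over the set $\Pi_n$ of permutation matrices. It is hard to approximate in general (Makarychev et al., 2014). On dense correlated Erdős-Rényi graphs, however, the planted correspondence can be found in polynomial time at any constant correlation (Ding & Li, 2026).

One proposed explanation for the success of practical solvers is geometric. These solvers ascend $\mathcal Z$ over the polytope $\mathcal B_n$ of doubly stochastic matrices, and on correlated random graphs the maximizer of this relaxation is the ground truth (Lyzinski et al., 2016). The LiDP framework (Anonymous, 2026) isolates a deterministic *separation condition*, under which every nearly optimal stationary point is the ground truth. It pairs this guarantee with a cheap initialization and a Frank-Wolfe refinement.

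That analysis leaves open whether a nearly optimal stationary point can be reached efficiently. A positive answer would extend efficient recovery from random models to all well-separated graphs. We answer the question for dense graphs, assuming randomized ETH for the lower bounds.

1. **Hard instances with the Erdős-Rényi landscape.** For every fixed density and correlation in $(0,1)$, we construct graph pairs that reproduce the objective of the random model, and its gradient at the truth, to any fixed accuracy. Recovering a constant fraction of the correspondence on them takes time $n^{(\log n)^{1-o(1)}}$. This holds even when the two graphs differ in an arbitrarily small constant fraction of their edges.
2. **The complexity of separated matching.** For every fixed separation constant $\gamma\in(0,1/8)$, exact recovery takes time $n^{(\log n)^{1-o(1)}}$, and standard sampling achieves $n^{O(\log n)}$. The constant $1/8$ is the largest separation that graphs can asymptotically have.

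Thus, under randomized ETH, no choice of warm start, step size or relaxation turns these landscape properties into a polynomial-time guarantee.

## 2 RELATED WORK

**Random Graph Matching.** Degree profiles (Ding et al., 2021) and iterative amplification (Ding & Li, 2026) exploit fluctuations of local statistics. Aflalo et al. (2014) give a deterministic spectral condition under which a convex relaxation tolerates small perturbations. Lyzinski et al. (2016) and Anonymous (2026) identify maximizers or nearly optimal stationary points of the nonconvex relaxation, without bounding the time needed to find them.

**Worst-Case Graph Matching.** Arora et al. (2002) approximate $\max\mathcal Z$ within $\epsilon n^2$ in time $n^{O(\epsilon^{-2}\log n)}$. Dahan et al. (2026) replace $\log n$ by the VC dimension. The closest earlier hardness result we know is that of O'Donnell et al. (2014), for nearly isomorphic sparse graphs under a hypothesis on random 3XOR. It does not promise a unique or separated optimum. The question of whether stable optima are easy to find goes back to Bilu & Linial (2012), and Paradise (2021) proves hardness for stable instances of 3SAT.

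**Techniques.** We encode solutions of linear equations by translations, following Cai et al. (1992) and O'Donnell et al. (2014). Quasi-polynomial lower bounds from games with independent questions are due to Aaronson et al. (2014). Our game adapts the inner-product protocol of Aaronson & Wigderson (2009). The routing and arithmetization are standard for short PCPs (Polishchuk & Spielman, 1994; Ben-Sasson & Sudan, 2008).

We also borrow the idea of using power sums of low-degree polynomials to exclude sparse combinations of false witnesses. To our knowledge it comes from OpenAI's 2026 hardness proof for the closest vector problem. Hair & Sahai (2026) use it for shortest vectors, and Kudria & Luo (2026) use it for unique shortest vectors and bounded distance decoding. NP-hardness tolerates any polynomial blow-up, whereas a quadratic one would erase our lower bound. Our main technical step is a multivariate test of this kind with almost linear dimension (Theorem 3).

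## 3 PRELIMINARY

Graphs are simple and undirected. In the definitions below, $B$ is relabeled so that the ground truth is $I$. Algorithms are not given this labeling.

### 3.1 ERDŐS-RÉNYI LANDSCAPE

Fix $0<q<s<1$. In the correlated model $\mathcal G(n,q,s)$, the pairs $(A_{ij},B_{ij})$, $i<j$, are independent, both entries are $\mathrm{Bern}(q)$, and $\mathbb E[A_{ij}B_{ij}]=qs$. Their covariance is $\kappa=q(s-q)$.

**Definition 1 (Typical Pair).** *A pair of graphs is $(q,s,\eta)$-typical if*

$$\big|(AB)_{ij}-q^2n-\kappa n\,\mathbf 1\{i=j\}\big|\le\eta n\qquad\text{for all }i,j, \tag{1}$$

$$\big|\mathcal Z(X,Y)-q^2n^2-\kappa\,\mathrm{Tr}X\,\mathrm{Tr}Y\big|\le\eta n^2\qquad\text{for all }X,Y\in\mathcal B_n. \tag{2}$$

Condition (1) prescribes the gradient $\nabla\mathcal Z(I)=2AB$. Condition (2) prescribes the objective everywhere. By bilinearity and Birkhoff's theorem, it suffices to check (2) on permutation matrices.

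### 3.2 SEPARATION CONDITION

**Definition 2 (Separated Pair).** *For $\gamma>0$, a pair of graphs is $\gamma$-separated if*

$$\mathcal Z(I)-\mathcal Z(P,Q)\ge\gamma n\,(2n-\mathrm{Tr}P-\mathrm{Tr}Q)\qquad\text{for all }P,Q\in\Pi_n. \tag{3}$$

This is condition (9) of Anonymous (2026) with $c_n=\gamma n$. It makes $I$ the unique maximizer. By Theorem 4 of that paper, $I$ is also the only stationary point on $\mathcal B_n$ whose objective gap is below $\gamma^2n^2/2$.

### 3.3 COMPLEXITY ASSUMPTION

*Randomized ETH* states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$.

## 4 SEPARATED-BUT-HARD MATCHING INSTANCES

### 4.1 RECOVERY UNDER SEPARATION

We first relate the two definitions to each other and to the random model.

**Proposition 1.**

*(a) For fixed $q,s$ and $\eta>0$, a sample from $\mathcal G(n,q,s)$ is $(q,s,\eta)$-typical with probability $1-o(1)$.*

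*(b) If $0<\gamma<\kappa/2$ and $\eta\le\kappa(\kappa-2\gamma)/8$, every $(q,s,\eta)$-typical pair is $\gamma$-separated.*

*(c) Every $\gamma$-separated pair with $n\ge2$ has $\gamma\le n/(8(n-1))$.*

In particular, the ground truth of a typical pair is unique when $\eta\le\kappa^2/16$. The sampling idea of Arora et al. (2002) gives the following upper bound. A *seed* is a correctly matched vertex pair.

**Theorem 1 (Recovery by Sampling).** *On a $\gamma$-separated pair, $\lceil8\gamma^{-2}\ln n\rceil$ independent uniform seeds and one linear assignment recover the ground truth with probability at least $1-2/n^2$. Without seeds, it can be recovered deterministically in time $n^{O(\gamma^{-2}\log n)}$.*

### 4.2 HARDNESS UNDER THE ERDŐS-RÉNYI LANDSCAPE

Our main result shows that this exhaustive search is nearly optimal.

**Theorem 2 (Hardness of Typical Pairs).** *Assume randomized ETH. Fix $0<q<s<1$, $0<\eta\le\kappa^2/16$ and $\delta\in(0,1)$. No randomized algorithm running in time $n^{(\log n)^{1-\delta}}$ has the following guarantee: on every sufficiently large $(q,s,\eta)$-typical pair, with probability at least $1/2$, it outputs a list of permutations of which at least one agrees with the ground truth on at least $\delta n$ vertices.*

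**Corollary 1 (Complexity of Separated Matching).** *Assume randomized ETH, and fix $\gamma\in(0,1/8)$ and $\delta\in(0,1)$.*

*(a) Exact recovery on all $\gamma$-separated pairs is possible in time $n^{O(\log n)}$ and impossible in time $n^{(\log n)^{1-\delta}}$. The same holds for finding a stationary point whose objective gap is below $\gamma^2n^2/2$.*

*(b) Polynomial-time exact recovery on all such pairs is possible with $O(\log n)$ random seeds. It is impossible with $(\log n)^{1-\delta}$ seeds, however they are chosen.*

### 4.3 THE PROPOSED REDUCTION

A usual gap reduction has many nearly optimal solutions, since changing one variable violates few constraints. Making the satisfying assignment unique does not remove them. For typicality, every false solution must lose almost all of the signal, while the true solution keeps almost all of it when $s$ is near $1$.

We obtain this from a family of affine measurements. Each measurement of the true witness is a single vector from a fixed dictionary. For any other witness, almost no measurement is even a short sum of dictionary vectors.

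**Theorem 3 (Moment Test).** *Fix an integer $r\ge2$ and $\epsilon\in(0,1/4)$. Given a Boolean circuit with $M$ gates and exactly one satisfying input, where $M$ is large, put $k=\lceil M^{1/2+\epsilon}\rceil$. In time $2^{O(k)}$ one can construct*

- *a field $E$ of characteristic 2 with $M^{10}\le|E|\le M^{11}$,*
- *a set $\Sigma$ with $|\Sigma|\le k$ and a map $\Psi:\Sigma\to E^J$, where $J$ depends only on $r$, and*
- *a family of at most $2^k$ affine maps $\mu_\omega:E^{k\times k}\to E^J$,*

*with the following properties. Write $\Psi(e)=\sum_{y\in e}\Psi(y)$ for $e\subseteq\Sigma$. There is a point $z^*\in E^{k\times k}$, from which the satisfying input can be computed in polynomial time, such that:*

*(M1) $\Psi(e)\ne0$ whenever $1\le|e|\le r+1$.*

*(M2) For every $\omega$, we have $\mu_\omega(z^*)=\Psi(y_\omega)$ for some $y_\omega\in\Sigma$.*

*(M3) Uniformly over $z\ne z^*$, the fraction of $\omega$ for which $\mu_\omega(z)\in\{\Psi(e):|e|\le r\}$ is $o(1)$.*

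The witness has $k^2$ entries. A two-player game checks it using answers of only $O(k\log M)$ bits, and these answers become the vertices of our graphs.

**Theorem 4 (Reduction to Typical Pairs).** *Fix $0<q<s<1$, $\eta>0$, $\delta\in(0,1)$ and $\epsilon\in(0,1/4)$. A randomized procedure maps a circuit as in Theorem 3 to two graphs on $n=2^{O(k\log M)}$ vertices, in time $n^{O(1)}$. With probability $1-o(1)$, the pair is $(q,s,\eta)$-typical with respect to a ground truth $\pi^*$. Given any permutation that agrees with $\pi^*$ on at least $\delta n$ vertices, the satisfying input can be found with probability $1-o(1)$ in time $n^{O(1)}$.*

Theorems 3 and 4 are unconditional. All proofs are in the appendices.

## 5 CONCLUSION

Under randomized ETH, dense graph matching remains quasi-polynomially hard with almost the largest possible separation, and with a landscape that matches the random model to any fixed accuracy. A polynomial-time guarantee must therefore use more about the graphs than these properties.

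Our result keeps $\eta$ fixed, whereas random pairs satisfy Definition 1 with $\eta$ of order $\sqrt{\log n/n}$. We do not know whether a polynomially small $\eta$ makes recovery easy. The noiseless case $s=1$ and vanishing edge densities are also not covered.

## A PROOF OF RESULTS ABOUT SEPARATION

If $P,Q$ represent permutations $\pi,\sigma$, then $\mathcal Z(P,Q)=\sum_{i,j}A_{ij}B_{\pi(i)\sigma(j)}$. In particular, $\mathcal Z(P,I)=\sum_i(AB)_{i\pi(i)}$.

**Proof of Proposition 1.** (a) Condition (1) follows from Hoeffding's inequality and a union bound. For fixed $P,Q$, we have $\mathbb E\mathcal Z(P,Q)=q^2n^2+\kappa\,\mathrm{Tr}P\,\mathrm{Tr}Q+O(n)$. Resampling one vertex pair changes $\mathcal Z(P,Q)$ by at most 4. By McDiarmid's inequality, (2) fails for this choice with probability $e^{-\Omega(\eta^2n^2)}$. There are only $(n!)^2$ choices.

(b) Put $u=1-\mathrm{Tr}P/n$, $v=1-\mathrm{Tr}Q/n$, $w=u+v$ and $\Delta=(\mathcal Z(I)-\mathcal Z(P,Q))/n^2$. We must show $\Delta\ge\gamma w$. If $w\ge\kappa/2$, then (2) gives

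$$\Delta\ge\kappa(u+v-uv)-2\eta\ge\kappa w/2-2\eta\ge\gamma w.$$

If $w<\kappa/2$, expand

$$\mathcal Z(P,Q)-\mathcal Z(I)=\mathcal Z(P-I,I)+\mathcal Z(I,Q-I)+\mathcal Z(P-I,Q-I).$$

By (1), the first two terms total at most $-(\kappa-2\eta)wn^2$. The third involves only pairs $(i,j)$ with $\pi(i)\ne i$ and $\sigma(j)\ne j$, so it is at most $2uvn^2\le w^2n^2/2$. Since $\eta\le\kappa/8$, we obtain $\Delta\ge w(\kappa-2\eta-w/2)\ge\kappa w/2\ge\gamma w$.

(c) Let the entries of $A$ and $B$ sum to $an^2$ and $bn^2$. Averaging (3) over independent uniform $P,Q$ gives $\gamma n(2n-2)\le(\min(a,b)-ab)n^2\le n^2/4$. ∎

**Proof of Theorem 1.** Let $v_1,\dots,v_\ell$ be the seeds, and put $G_{ij}=\ell^{-1}\sum_lA_{iv_l}B_{jv_l}$. By Hoeffding's inequality, $|G_{ij}-(AB)_{ij}/n|<\gamma/2$ for all $i,j$, except with probability $2n^2e^{-\ell\gamma^2/2}\le2/n^2$.

On this event, suppose $\pi$ moves $a>0$ vertices. Then (3) with $Q=I$ gives $\sum_i(G_{ii}-G_{i\pi(i)})>\gamma a-\gamma a=0$. So the ground truth is the unique optimal assignment for $G$.

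Without seeds, try all $n^{2\ell}$ lists of vertex pairs and return the resulting permutation with the largest $\mathcal Z$. ∎

## B PROOF OF THE MOMENT TEST

Put $T=2r$, $t=rT$ and $m=\lceil4t/\epsilon\rceil$. Implied constants may depend on these numbers.

Convert the circuit into $O(M)$ equations of the form $c=\mathrm{NAND}(a,b)$. Force its output $o$ to be 1 by adding $o'=\mathrm{NAND}(o,o)$ and $o=\mathrm{NAND}(o,o')$. This system has exactly one Boolean solution.

Choose a multiple $D=\Theta(M^{1/m})$ of 3 such that $D^m$ is at least three times the number of equations. Let $F$ be a field of characteristic 2 with $D^2\le|F|<2D^2$, and let $E$ be an extension of the size required in Theorem 3. A bar denotes algebraic closure.

### B.1 A Symmetric Polynomial System

Let $x=(x_1,\dots,x_m)$. For an $S$-tuple $w$ of polynomials of degree less than $3D$ in each variable, let $w^{[i]}$ list its $d=3DS$ coefficients with respect to $x_i$. These coefficients are polynomials in the other variables.

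A *constraint in direction $i$* is an identity $R(w)=0$, where $R(w)$ is a polynomial of degree at most 2 in the entries of $w^{[i]}$, with coefficients in $F[x]$.

**Lemma 1.** *For some $S=O(1)$, one can construct in polynomial time an $F$-space $W$ of such $S$-tuples and a set of constraints with the following properties.*

*(i) Among all $S$-tuples over $\bar F$ with individual degrees below $3D$, exactly one satisfies the constraints. This tuple $w^*$ lies in $W$, and the satisfying input can be read from it.*

*(ii) For $w\in W$, the tuple $w(x_2,\dots,x_m,x_1)$ is obtained from $w(x)$ by a fixed permutation of its components.*

*Proof.* Take $H\subseteq F$ of size $D$. Place the three variable occurrences of each equation in three cells of $H^m$ on a common line in direction 1, using each cell at most once. Let $\tau$ be a permutation of $H^m$ that cycles the occurrences of each variable and fixes unused cells. Solutions correspond exactly to functions $f_0:H^m\to\bar F$ that vanish on unused cells and satisfy $f_0^2=f_0$, $f_0\circ\tau=f_0$, and $f_0(c)=1+f_0(a)f_0(b)$ on the cells of each equation.

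We can write $\tau=\tau_1\circ\dots\circ\tau_{2m-1}$, where each permutation $\tau_l$ changes only one fixed coordinate. To see this, for each cell $h$, join the direction-1 line of $h$ to that of $\tau(h)$. The result is a $D$-regular bipartite multigraph, so it has a proper edge coloring with color set $H$. Move each cell along its line to its color, then within that slice to its target line, and then along that line to its target. Recursing on the slices gives the decomposition.

Introduce functions $f_l=f_{l-1}\circ\tau_l$, and replace $f_0\circ\tau=f_0$ by $f_{2m-1}=f_0$. There are now $O(m)$ families of conditions. Each family has a direction, and imposes at every $h\in H^m$ an equation of degree at most 2 in the values on the line through $h$ in that direction.

Represent each $f_l$, and each coefficient of these equations as a function of $h$, by its interpolating polynomial with individual degrees below $D$. Each family then says that a polynomial $R_0$ with individual degrees below $3D$ vanishes on $H^m$. Put $Z_H(y)=\prod_{h\in H}(y-h)$. By successive division, this vanishing is equivalent to an identity

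$$R_0=\sum_{j=1}^mZ_H(x_j)\,G_j,$$

where $G_j$ has degree below $D$ in $x_1,\dots,x_{j-1}$, below $2D$ in $x_j$, and below $3D$ in the other variables. These $G_j$ are unique.

Let $w_0$ collect all $f_l$ and all $G_j$. The displayed identities and the degree restrictions are constraints of the required form. They have exactly one solution, and its coefficients lie in $F$.

Finally, let $\varrho$ rotate the variables. Let $W$ consist of the tuples $(w_0,\varrho w_0,\dots,\varrho^{m-1}w_0)$, where $w_0$ is any tuple over $F$ with individual degrees below $3D$. Impose the correspondingly rotated constraints on each block. This gives (i) and (ii). ∎

### B.2 Construction of the Test

Regard $w$ as the generic element of $W$, so that its coefficients are linear forms in coordinates on $W$. Let $\mathcal P$ be the $F$-span of the $x$-coefficients of all products of at most $T$ entries of $w^{[1]}$. Its elements are formal polynomials in those coordinates. By Lemma 1(ii), every direction gives the same space $\mathcal P$. Moreover,

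$$\dim\mathcal P\le(d+1)^T(3DT)^{m-1}=O(M^{1+T/m})\le k^2 .$$

An $F$-linear map $\Lambda:\mathcal P\to E$ acts coefficientwise on polynomials in $x$. Call $\Lambda$ a *candidate* if $\Lambda(1)=1$ and

$$\Lambda\big(p(w(x))\,R(w)\big)=0 \tag{4}$$

for every constraint $R$ and every monomial $p$ of degree at most $r-1$ in $S$ variables. The left side is defined because $r+1\le T$. Evaluation at $w^*$ is a candidate, which we call $\Lambda^*$.

Record $\Lambda$ by its values on a basis of $\mathcal P$, padded with zeros. The candidates then form an affine subspace of $E^{k\times k}$. Linear algebra gives, in polynomial time, affine equations $\ell_1=\dots=\ell_{k^2}=0$ for it. Let $z^*$ represent $\Lambda^*$. Since $\mathcal P$ contains the coefficients of $w$, the point $z^*$ reveals $w^*$.

A test is a tuple $\omega=(\xi,\lambda_1,\dots,\lambda_t,\zeta)$ with $\xi\in F^{m-1}$, $\lambda_j\in F^d$ and $\zeta\in E$. Put $y_j(w)=\lambda_j\cdot w^{[1]}(\xi)$. For $z\in E^{k\times k}$, let $\Lambda_z$ be the linear map recorded by its non-padding entries. With $\alpha$ ranging over multi-indices in $t$ variables, define

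$$\mu_\omega(z)=\Big(\big(\Lambda_z(y(w)^\alpha)\big)_{|\alpha|\le T},\ \sum_j\zeta^j\ell_j(z)\Big),\qquad \Sigma=F^t,\qquad\Psi(y)=\big((y^\alpha)_{|\alpha|\le T},\,0\big).$$

For large $M$ we have $|\Sigma|=O(M^{2t/m})\le k$, and there are $|F|^{m-1+dt}|E|\le2^k$ tests.

We repeatedly use the following *interpolation fact*: given $a$ distinct points, a product of $a-1$ affine functions can be made 1 at any chosen point and 0 at the others. This proves (M1). Property (M2) holds with $y_\omega=y(w^*)$.

If $z$ is not a candidate, the last coordinate of $\mu_\omega(z)$ vanishes with probability at most $k^2/|E|=o(1)$. It remains to prove (M3) for candidates.

### B.3 Rigidity of Candidates

Let $K$ be a field of characteristic 2, and let $L$ be a $K$-linear functional on polynomials of degree at most $T$ in $a$ variables. We extend $L$ linearly to larger fields. Call $L$ *sparse* if $L(p)=\sum_{y\in e}p(y)$ for a set $e$ of at most $r$ points over some extension of $K$. These points are its *atoms*. We need two facts.

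**(S1)** *The atoms are unique and lie in $\bar K^a$.* For uniqueness, apply interpolation to the symmetric difference of two atom sets, which has at most $T$ points. The moment equations for the atoms are polynomial equations over $K$, so by the Nullstellensatz they have a solution over $\bar K$. Equal points cancel in pairs, and uniqueness finishes the argument.

**(S2)** *The image $p\mapsto L(p\circ\phi)$ of a sparse $L$ under a linear map $\phi$ is sparse.* Its atoms are the points with an odd number of preimages among the atoms of $L$.

**Lemma 2.** *There is a constant $C$ with the following property. If $z$ represents a candidate $\Lambda$, and $\mu_\omega(z)\in\{\Psi(e):|e|\le r\}$ for more than a $C/D$ fraction of tests, then $\Lambda=\Lambda^*$.*

*Proof.* Let $K_i=E(x_j:j\ne i)$. Define a $K_i$-linear functional on polynomials of degree at most $T$ in $v=(v_1,\dots,v_d)$ by setting $L_i(p)=\Lambda(p(w^{[i]}))$ for monomials $p$.

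**Step 1: A generic projection of $L_1$ is sparse.** Apply quantifier elimination for algebraically closed fields of characteristic 2. It shows that being the moment vector of at most $r$ points in $t$ dimensions is a Boolean combination of finitely many polynomial equations over $\mathbb F_2$. These equations depend only on $r$.

Each moment $\Lambda(y(w)^\alpha)$ is a polynomial over $E$ of degree $O(D)$ in $(\xi,\lambda)$. Substitute these polynomials into the equations. By the Schwartz–Zippel lemma, outside a fraction $O(D/|F|)\le C/D$ of tests, the only resulting polynomials that vanish are those that vanish identically.

By hypothesis, some test outside this exceptional set gives a sparse moment vector. The Boolean combination therefore also holds when $\xi=(x_2,\dots,x_m)$ and the entries of all $\lambda_j$ are independent indeterminates. For these $\lambda_j$, the image of $L_1$ under $v\mapsto(\lambda_1\cdot v,\dots,\lambda_t\cdot v)$ is sparse.

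**Step 2: Every $L_i$ is sparse.** Let $e_j$ be the atom set of the image of $L_1$ under the first $j$ forms. By (S2) and $L_1(1)=1$,

$$1=|e_0|\le|e_1|\le\dots\le|e_t|\le r .$$

Since $t=rT$, some $j\le t-T$ has $|e_j|=|e_{j+T}|$. Projection is then a bijection from $e_{j+T}$ to $e_j$.

Let $K'$ be the algebraic closure of $K_1(\lambda_1,\dots,\lambda_j)$. By (S1), the points of $e_j$ have coordinates in $K'$. For $y\in e_j$, choose a polynomial $p_y$ over $K'$ of degree at most $r-1$ that is 1 at $y$ and 0 on the rest of $e_j$. Set

$$\psi_y=L_1\big(p_y(\lambda_1\cdot v,\dots,\lambda_j\cdot v)\,v\big)\in(K')^d .$$

For $1\le l\le T$, coordinate $j+l$ of the atom above $y$ equals $L_1(p_y\,(\lambda_{j+l}\cdot v))=\lambda_{j+l}\cdot\psi_y$. Hence, for $0\le a\le T$,

$$L_1\Big(\prod_{l=1}^a(\lambda_{j+l}\cdot v)\Big)=\sum_{y\in e_j}\prod_{l=1}^a(\lambda_{j+l}\cdot\psi_y).$$

The entries of $\lambda_{j+1},\dots,\lambda_{j+T}$ are algebraically independent over $K'$. Comparing coefficients gives $L_1(p)=\sum_yp(\psi_y)$ for every monomial $p$ of degree at most $T$. After cancelling equal points, we see that $L_1$ is sparse.

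By Lemma 1(ii), each $L_i$ arises from $L_1$ by renaming variables and permuting coordinates. So each $L_i$ is sparse.

**Step 3: The atoms come from global polynomials.** Define $L_0(p)=\Lambda(p(w(x)))$ for monomials $p$ in $S$ variables, and extend linearly over $E(x)$. For every $i$, the functional $L_0$ is the image of $L_i$ under the map that evaluates a coefficient list at $x_i$. This map is injective on $\bar K_i^d$, because $x_i$ is transcendental over $\bar K_i$.

Thus $L_0$ is sparse, and its atom set $\Phi\subset\overline{E(x)}^{\,S}$ is in bijection with the atoms of each $L_i$. Every component $g$ of an element of $\Phi$ lies in $\bar K_i[x_i]$, with degree below $3D$, for all $i$.

We claim that $g\in\bar E[x]$. Let $N_i=\overline{E(x_{i+1},\dots,x_m)}$. We prove $g\in N_i[x_1,\dots,x_i]$ by induction on $i$. The case $i=1$ holds because $N_1=\bar K_1$.

The fields $N_i$ and $\bar K_{i+1}$ are algebraically independent over the algebraically closed field $N_{i+1}$. They are therefore linearly disjoint over it (Lang, 2002, Chapter VIII, §4), so their tensor product over $N_{i+1}$ embeds in $\overline{E(x)}$. Inside this tensor product, $g$ belongs to

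$$\big(N_i\otimes N_{i+1}[x_1,\dots,x_i]\big)\cap\big(N_{i+1}[x_{i+1}]\otimes\bar K_{i+1}\big)=N_{i+1}[x_1,\dots,x_{i+1}].$$

This proves the claim. Consequently, $\Phi$ consists of polynomial tuples over $\bar E=\bar F$ with individual degrees below $3D$, and the atoms of $L_i$ are exactly the lists $\varphi^{[i]}$ for $\varphi\in\Phi$.

**Step 4: Every atom is the solution.** For each constraint $R$, equation (4) now reads $\sum_{\varphi\in\Phi}p(\varphi)R(\varphi)=0$. By linearity, this holds for all $p$ of degree at most $r-1$ over $\overline{E(x)}$. Interpolation gives $R(\varphi)=0$ for each $\varphi\in\Phi$.

Lemma 1(i) yields $\Phi\subseteq\{w^*\}$, and $\Phi$ is nonempty because $\Lambda(1)=1$. So $L_1$ is evaluation at $(w^*)^{[1]}$. By the definition of $\mathcal P$, this means $\Lambda=\Lambda^*$. ∎

Since $D\to\infty$, Lemma 2 completes the proof of (M3) and of Theorem 3. ∎

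## C PROOF OF THE REDUCTION TO TYPICAL PAIRS

Put $\theta=\sqrt{(s-q)/(1-q)}\in(0,1)$, so that $\kappa=q(1-q)\theta^2$. By perturbing $q,s$ slightly and halving $\eta$, we may assume that $q$ and $\theta$ are dyadic rationals. Put $\epsilon_0=\eta/8$, choose $r\ge2$ with $\theta^r\le\epsilon_0$, and apply Theorem 3.

### C.1 A Game with One Good Strategy

Choose $U_0,U\subseteq E$ with $|U_0|=k$ and $|U|=k^2$. Identify $z\in E^{k\times k}$ with the $E^k$-valued polynomial of degree below $k$ whose values on $U_0$ are the columns of $z$. For each $\omega$ there are $E^k$-valued polynomials $g_1,\dots,g_J$ of degree below $k$ such that

$$\mu_\omega(z)_j=\mu_\omega(0)_j+\sum_{u\in U_0}g_j(u)\cdot z(u).$$

The first player receives a uniform question $c=(\omega,g_0)$, where $g_0\in E^k$ is regarded as a constant polynomial. An answer is a tuple $a=(h_0,\dots,h_J,e)$. Here $e\subseteq\Sigma$, and the $h_j$ are polynomials over $E$ with $\deg h_0<k$ and $\deg h_j<2k$ for $j\ge1$. The answer must satisfy

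$$\mu_\omega(0)_j+\sum_{u\in U_0}h_j(u)=\Psi(e)_j\qquad(1\le j\le J). \tag{5}$$

Viewing $e$ as a vector in $\mathbb F_2^\Sigma$, the answers form an affine space $\mathcal A_c$ over $\mathbb F_2$. Each sum in (5) is a surjective linear function of its own $h_j$. Hence $\dim\mathcal A_c=O(k\log M)$ does not depend on $c$.

The second player receives an independent uniform $u\in U$ and answers with $b\in E^k$. The payoff is

$$V(c,a;u,b)=\theta^{|e|}\cdot\mathbf 1\{h_j(u)=g_j(u)\cdot b\text{ for all }0\le j\le J\}.$$

The *honest* answers are $a_c^*=(g_0\cdot z^*,\dots,g_J\cdot z^*,\{y_\omega\})$ and $b_u^*=z^*(u)$. They always earn $\theta$. Define $V'=V\cdot\mathbf 1\{(a,b)\ne(a_c^*,b_u^*)\}$.

We use the following special case of the correlated agreement theorem for affine spaces.

**Lemma 3 (Ben-Sasson et al., 2023).** *There is an absolute constant $C_0$ such that the following holds. Let $U'\subseteq E$ have $\ell$ points, let $b:U'\to E^k$, and let $\ell'\ge2\sqrt{k\ell}$. Suppose that, for more than a $C_0\ell^4/|E|$ fraction of $g\in E^k$, the function $g\cdot b$ agrees with some polynomial of degree below $k$ on at least $\ell'$ points. Then $b$ agrees with an $E^k$-valued polynomial of degree below $k$ on at least $\ell'$ points.*

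**Lemma 4.** *For large $M$:*

*(a) If $a\ne a_c^*$, then $\mathbb E_uV(c,a;u,b_u^*)\le\epsilon_0$. If $b\ne b_u^*$, then $\mathbb E_cV(c,a_c^*;u,b)\le\epsilon_0$.*

*(b) Any two independent, possibly randomized, strategies satisfy $\mathbb EV'\le3\epsilon_0$.*

*Proof.* (a) If some $h_j$ differs from the honest polynomial, the check passes for at most $2k$ of the $k^2$ values of $u$. Otherwise, (5) gives $\Psi(e)=\Psi(y_\omega)$ with $e\ne\{y_\omega\}$. Then (M1), applied to the symmetric difference, gives $|e|>r$, so the payoff is at most $\epsilon_0$. For the second statement, $g_0\cdot(b-b_u^*)=0$ has probability $1/|E|$.

(b) By averaging, we may assume both strategies are deterministic. Write $b(u)$ for the second player's answer. Start with the set $U$. While some $z\in E^{k\times k}$ agrees with $b$ on at least $\epsilon_0k^2$ remaining points, add $z$ to a list $\mathcal L$ and remove those points. Then $|\mathcal L|\le1/\epsilon_0$, and $\mathcal L$ does not depend on $c$. Let $U'$ be the remaining set.

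Questions $c$ whose answer has $|e|>r$ contribute at most $\epsilon_0$ to $\mathbb EV'$.

Next consider $u\in U'$. Apply Lemma 3 with $\ell'=\epsilon_0k^2$. For all but a $C_0k^8/|E|=o(1)$ fraction of $g_0$, every admissible $h_0$ agrees with $g_0\cdot b$ on fewer than $\epsilon_0k^2$ points of $U'$. So these $u$ contribute at most $\epsilon_0+o(1)$.

Finally, fix $z\in\mathcal L$, and consider questions with $|e|\le r$ and $b(u)=z(u)$. If $h_j\ne g_j\cdot z$ for some $j$, at most $2k$ such $u$ pass. Otherwise, (5) gives $\mu_\omega(z)=\Psi(e)$. For $z\ne z^*$, this is possible for only an $o(1)$ fraction of $\omega$, by (M3). For $z=z^*$, property (M1) forces both answers to be honest, so $V'=0$. Summing over the bounded list $\mathcal L$ gives a contribution of $o(1)$. ∎

### C.2 Construction of the Graphs

Let $\nu=|\mathcal A_c\times E^k|=2^{\Theta(k\log M)}$. Create $\nu^2$ indices $f$, called *fibers*, for every question pair $(c,u)$. Let $n_0$ be the number of fibers. For a fiber $f$ with questions $(c,u)$, put $\mathcal S_f=\mathcal A_c\times E^k$. Let $\mathcal S_f^0$ be the vector space parallel to this affine space, and let $\beta_f^*=(a_c^*,b_u^*)$.

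The vertices of $A$ are the pairs $(f,v)$ with $v\in\mathcal S_f^0$. The vertices of $B$ are the pairs $(f,\beta)$ with $\beta\in\mathcal S_f$. Thus $n=n_0\nu=2^{O(k\log M)}$ and $\nu\le n^{1/3}$. The ground truth is

$$\pi^*(f,v)=(f,v+\beta_f^*).$$

For each ordered pair $f\ne f'$, sample $\Sigma_{ff'}\subseteq\Sigma$ by including each element independently with probability $1-\theta$. Suppose $f$ and $f'$ have questions $(c,u)$ and $(c',u')$. For $\beta=(a,b)\in\mathcal S_f$ and $\beta'=(a',b')\in\mathcal S_{f'}$, define

$$\mathrm{chk}_{ff'}(\beta,\beta')=\Big(\big(h_j(u')-g_j(u')\cdot b'\big)_{0\le j\le J},\ e\cap\Sigma_{ff'}\Big),$$

where $h_j$ and $e$ come from $a$, and $g_j$ comes from $c$. Order the fibers, and for $f<f'$ put

$$\Gamma_{ff'}(\beta,\beta')=\big(\mathrm{chk}_{ff'}(\beta,\beta'),\ \mathrm{chk}_{f'f}(\beta',\beta)\big).$$

This map is affine over $\mathbb F_2$. Let $\Gamma^0_{ff'}$ be its linear part. Independently for each $f<f'$, sample a function $\chi_{ff'}$ on its codomain with independent $\mathrm{Bern}(q)$ values. Set

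$$A_{(f,v),(f',v')}=\chi_{ff'}\big(\Gamma^0_{ff'}(v,v')\big),\qquad B_{(f,\beta),(f',\beta')}=\chi_{ff'}\big(\Gamma_{ff'}(\beta,\beta')\big).$$

Extend both matrices symmetrically, with no edges inside a fiber. The construction takes time $n^{O(1)}$ and does not use $z^*$.

Entries belonging to different pairs of fibers are independent. For the two displayed entries, the arguments of $\chi_{ff'}$ coincide exactly when $\Gamma_{ff'}(\beta-v,\beta'-v')=0$. Call $\beta-v\in\mathcal S_f$ the *shift* from $(f,v)$ to $(f,\beta)$. Since $\Pr[e\cap\Sigma_{ff'}=\emptyset]=\theta^{|e|}$, shifts $(a,b)$ and $(a',b')$ give

$$\mathbb E\big[A_{(f,v),(f',v')}\,B_{(f,\beta),(f',\beta')}\big]=q^2+q(1-q)\,V(c,a;u',b')\,V(c',a';u,b). \tag{6}$$

When both shifts are honest, this equals $q^2+\kappa$.

### C.3 Proof of Theorem 4

**Step 1: The gradient condition (1).** Fix a vertex $i$ of $A$ and a vertex $i'$ of $B$, and consider $\sum_jA_{ij}B_{i'\pi^*(j)}$. Discard the at most $2\nu$ terms with $j$ in the fiber of $i$ or $i'$. There are three cases for the mean.

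- If $i$ and $i'$ have different fibers, it is $q^2n+O(\nu)$.
- If $i'=\pi^*(i)$, it is $(q^2+\kappa)n+O(\nu)$.
- Otherwise the shift from $i$ to $i'$ is not honest. By (6) and Lemma 4(a), the mean is within $\epsilon_0n+O(\nu)$ of $q^2n$.

The contributions of the remaining fibers are independent and lie in $[0,\nu]$. By Hoeffding's inequality, a deviation above $\epsilon_0n$ has probability at most $2e^{-2\epsilon_0^2n_0}$. A union bound over the $n^2$ pairs proves (1).

**Step 2: The mean of the objective.** Fix bijections $\pi,\sigma$ from the vertices of $A$ to those of $B$. Suppose they agree with $\pi^*$ on $n_\pi$ and $n_\sigma$ vertices, and put $Z=\sum_{i,j}A_{ij}B_{\pi(i)\sigma(j)}$.

Discard the at most $4n\nu$ pairs $(i,j)$ for which the fiber of $i$ or $\pi(i)$ equals the fiber of $j$ or $\sigma(j)$. Each remaining term has mean $q^2$, unless $\pi$ keeps $i$ in its fiber and $\sigma$ keeps $j$ in its fiber.

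In the latter case, let $(a,b)$ and $(a',b')$ be the two shifts. If both vertices are correctly matched, the mean is $q^2+\kappa$. Otherwise, by (6), it exceeds $q^2$ by a nonnegative amount that is at most

$$V'(c,a;u',b')+V'(c',a';u,b).$$

Assign arbitrary shifts to vertices that leave their fibers. For independent uniform $i,j$, the pairs $(c,a)$ and $(u',b')$ are independent, and the questions $c,u'$ are uniform. They therefore describe two independent randomized strategies. The same is true of $(c',a')$ and $(u,b)$. Lemma 4(b) gives

$$\big|\mathbb EZ-q^2n^2-\kappa\,n_\pi n_\sigma\big|\le(6\epsilon_0+o(1))\,n^2 .$$

**Step 3: Uniform concentration.** Resampling all the randomness of one unordered pair of fibers changes at most $2\nu^2$ entries of each matrix. It therefore changes $Z$ by at most $4\nu^2$. McDiarmid's inequality gives

$$\Pr\big[|Z-\mathbb EZ|>\epsilon_0n^2\big]\le2e^{-\epsilon_0^2n_0^2/4}.$$

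Since $n_0^2\ge n^{4/3}$, we may take a union bound over all $(n!)^2$ pairs of bijections. This proves (2).

**Step 4: Decoding.** Suppose $\hat\pi$ agrees with $\pi^*$ on at least $\delta n$ vertices. The shift of any correctly matched vertex reveals $z^*(u)$ for the question $u$ of its fiber. Each $u$ occurs on a $1/k^2$ fraction of the vertices. Hence $k$ independent uniform vertices are all correctly matched and have distinct $u$ with probability at least $(\delta-1/k)^k$.

On this event, interpolation gives $z^*$ and thus the satisfying input, which we can check against the circuit. Repeating $2^{O(k)}\le n^{O(1)}$ times succeeds with probability $1-o(1)$. ∎

## D PROOF OF THEOREMS ABOUT HARDNESS

**Proof of Theorem 2.** Suppose such an algorithm exists. By the sparsification lemma (Impagliazzo et al., 2001), randomized ETH fails if 3SAT with $N$ variables and $O(N)$ clauses can be decided in randomized time $2^{o(N)}$.

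Given such a formula, choose $j$ uniformly from $\{0,\dots,N+1\}$, and require a random affine Toeplitz map $\mathbb F_2^N\to\mathbb F_2^j$ to vanish on the assignment. These maps are pairwise independent. A satisfiable formula therefore keeps exactly one solution with probability $\Omega(1/N)$ (Valiant & Vazirani, 1986). A Toeplitz product reduces to polynomial multiplication, so the resulting circuit has $M=N(\log N)^{O(1)}$ gates (Cantor & Kaltofen, 1991).

Apply Theorem 4 with $\epsilon=\delta/8$, run the assumed algorithm, and try to decode each permutation in its list. We have $\log n=O(M^{1/2+\delta/8}\log M)$ and $(1/2+\delta/8)(2-\delta)<1-\delta/4$. The total time is thus

$$2^{O((\log n)^{2-\delta})}\le2^{O(M^{1-\delta/4})}=2^{o(N)}.$$

Stop any run that exceeds this bound, and accept only after verifying a satisfying assignment. Unsatisfiable formulas are never accepted. Satisfiable formulas are accepted with probability at least $2/3$ after $O(N)$ independent repetitions. This contradicts randomized ETH. ∎

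**Proof of Corollary 1.** The upper bounds are Theorem 1. For the lower bounds, take $q=1/2$ and choose $s<1$ so that $\kappa/2=(2s-1)/8>\gamma$. By Proposition 1(b), every $(q,s,\eta)$-typical pair is $\gamma$-separated when $\eta$ is small enough.

Theorem 2 now gives the lower bound on exact recovery in (a). A stationary point with objective gap below $\gamma^2n^2/2$ is the ground truth (Anonymous, 2026, Theorem 4), so finding one is the same task.

For (b), run the supposed polynomial-time algorithm on every list of $\lfloor(\log n)^{1-\delta}\rfloor$ vertex pairs. For large $n$, this takes time at most $n^{(\log n)^{1-\delta/2}}$. With probability at least $1/2$, it produces a list containing the ground truth. This contradicts Theorem 2 with $\delta/2$ in place of $\delta$. ∎
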